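# Subspace Tracking Below the Dimension: Recovery Guarantees from Few Fixed Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*— We introduce an algorithm, Bracket Synthesis and Projection, that tracks a moving $r$-dimensional subspace of $\mathbb{R}^n$ through a fixed linear operator with far fewer rows than the dimension $r(n-r)$ of the Grassmannian. The subspace follows an unknown motion of bounded speed, perturbed by isotropic Brownian jitter. For every $\gamma>0$ and every $r$, $n^\gamma$ Gaussian measurements suffice, with sampling rate, precision and running time all polynomial in $n$. Thirteen explicit measurements suffice at quasi-polynomial cost. Conversely, if $r$ and the number of measurements are both $n^{o(1)}$, then no operator and no estimator can track at polynomial sampling rate and precision.**

## I. Introduction

How many linear measurements are needed to follow a signal that moves on a manifold? Shah and Chandrasekaran [16] showed that iterative projection tracks a slowly varying signal whenever a fixed measurement operator embeds the manifold almost isometrically. Their main example is the Grassmannian of $r$-dimensional subspaces of $\mathbb{R}^n$. An embedding of this manifold requires at least $r(n-r)$ measurements, and work on manifold and low-rank recovery has aimed at approaching that count [3], [4], [15].

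In this paper we show that the dimension is no barrier to efficient tracking once the motion contains a small isotropic random component. Our algorithm has a synthesis step and a projection step. The synthesis step turns the readings of three measurement matrices $A,B,C$ into a reading of the commutator $[[A,B],C]$, which was never measured. Repeating it produces enough linear measurements for iterative projection to succeed. The contributions are (a) polynomial-time tracking from $n^\gamma$ fixed Gaussian measurements for every $\gamma>0$, with unknown drift, adversarial noise and no initialization, (b) explicit operators with as few as thirteen rows, and (c) a lower bound for all operators, which shows that $n^\gamma$ cannot be replaced by $n^{o(1)}$.

Earlier ways of going below the dimension rest on other resources. Subspace trackers for incomplete data change the sampling pattern over time [1], [13]. Covariance sketching uses second moments to estimate a covariance that is essentially constant over many samples [6], [9]. Delay embeddings reconstruct the state when the dynamics are deterministic [2], [18], or when the realization of the driving noise is given [17]. The preprint [8] addresses the recovery of drift and diffusion coefficients from a time series.

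The closest ideas come from stochastic calculus. It is known in filtering that the quadratic variation of an observation carries further information about the state [5], [14], and Yor [20] used iterated quadratic variations to identify the filtrations of quadratic Brownian martingales. We build on that principle. We also use the classical fact that linear functions on the Grassmannian have Riccati gradient flows [10]. Our lower bound adapts the regularity decompositions of Gaussian polynomials in [7], [11]. What we add is the dependence on dimension: how few fixed measurements permit tracking with polynomial resources.

Section II describes the model. Section III states the main results, Section IV gives examples, and Section V contains the proofs.

## II. Preliminaries

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, and $[A,B]=AB-BA$. The symbol $c_0$ denotes a positive absolute constant that may change from line to line. For $1\le r<n$ let

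$$\mathcal G(n,r)=\{P\in\mathcal S:\ P^2=P,\ \operatorname{tr}P=r\}.$$

The orthogonal projection onto the tangent space at $P$ is

$$\Pi_P(A)=AP+PA-2PAP.$$

We write $\mathcal P(Z)$ for a point of $\mathcal G(n,r)$ nearest to a square matrix $Z$. It is the projector onto the top $r$ eigenvectors of $Z+Z^T$.

*Definition 1:* A *jittered signal of speed $\beta$* is a continuous adapted process on $\mathcal G(n,r)$ that satisfies

$$dP=v\,dt+\Pi_P(dW)-\tfrac12(nP-rI)\,dt. \tag{1}$$

Here $W$ is a standard Brownian motion in $\mathcal S$, and $v$ is a progressively measurable tangent vector with $\|v\|_F\le\beta$.

For $v=0$ this is Brownian motion on the Grassmannian. The velocity $v$ and the initial point are unknown, and an adversary may choose $v$ as a function of the past.

*Definition 2:* An operator $(A_1,\dots,A_m)\in\mathcal S^m$ is read at *resolution $N$* if we observe

$$y_a(t)=\langle A_a,P(t)\rangle+e_a(t),\qquad t=0,\tfrac1N,\tfrac2N,\dots,$$

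where the errors are arbitrary subject to $|e_a(t)|\le1/N$.

The matrices $A_a$ do not depend on time. Without jitter the problem is ill-posed for $m<r(n-r)$: by the constant rank theorem some fiber of the operator contains a curve, and motion along that curve is invisible.

The following condition takes the place of restricted isometry. A *circuit* is a list $\mathcal L$ of matrices that begins with $A_1,\dots,A_m$, and in which every later entry is $[[A,B],C]$ for three earlier entries. The $A_a$ have depth $0$. The depth of any other entry is one more than the largest depth of its three inputs.

*Definition 3:* An operator is *$D$-generating* if it has a circuit $\mathcal L$ of at most $n^{12}$ entries, each of depth at most $D$ and operator norm at most $n$, and there are $n\times n$ matrices $G_L$ with $\sum_L\|G_L\|_F\le n^3$ such that

$$\Big\|\sum_{L\in\mathcal L}\langle L,H\rangle G_L-H\Big\|_F\le\tfrac14\|H\|_F\quad\text{for all traceless }H\in\mathcal S. \tag{2}$$

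Besides standard martingale inequalities, we use two concentration results.

*Fact 1* [19]: If $Y_1,\dots,Y_M$ are independent $p\times p$ matrices with $\|Y_i\|\le b$, then

$$\mathbb P\Big(\big\|\tfrac1M\textstyle\sum_i(Y_i-\mathbb EY_i)\big\|>s\Big)\le2p\,e^{-Ms^2/(32b^2)}.$$

*Fact 2* [12]: If $x$ is uniform on $\{x\in\mathbb R^{n\times r}:x^Tx=nI\}$ with $r<n$, and $F$ is 1-Lipschitz, then $\mathbb P(|F(x)-\mathbb EF|>s)\le2e^{-c_0s^2}$.

## III. Main Results

We first give the algorithm and its guarantee for generating operators. We then exhibit generating operators with few rows, and finally state the converse.

### A. Tracking by Bracket Synthesis

Let $f_A(P)=\langle A,P\rangle$. For smooth functions $u,w$ on the Grassmannian, let $\Gamma(u,w)$ be the inner product of their Riemannian gradients. By (1), the quadratic covariation of $u(P(t))$ and $w(P(t))$ grows at rate $\Gamma(u,w)(P(t))$. This rate can therefore be estimated from the two time series.

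The function $\Gamma(f_B,f_C)$ is quadratic in $P$, and $\Gamma(f_A,\Gamma(f_B,f_C))$ is cubic. However, antisymmetrizing cancels every nonlinear term (Lemma 1):

$$\Gamma\big(f_A,\Gamma(f_B,f_C)\big)-\Gamma\big(f_B,\Gamma(f_A,f_C)\big)=f_{[[A,B],C]}. \tag{3}$$

Let $1/\theta$ be a large integer. Put $\theta_j=\theta^{4^{2D-j}}$ for $0\le j\le 2D$, and $N=\theta_0^{-4}$. For time series $u,w$ define

$$\widehat\Gamma_j(u,w)(s)=\theta_j^{-2}\sum_{i=1}^{\theta_j^{-2}}\Delta_iu\,\Delta_iw,\qquad \Delta_iu=u\big(s-(i-1)\theta_j^4\big)-u\big(s-i\theta_j^4\big).$$

We call the following algorithm Bracket Synthesis and Projection (BSP).

**Algorithm: BSP (at time $t$)**

---

0. Set $\hat f_{A_a}=y_a$, and take any $P_0\in\mathcal G(n,r)$.
1. For each entry $L=[[A,B],C]$ of the circuit in order, with $j=2\,\mathrm{depth}(L)-2$, set
$$\hat f_L=\widehat\Gamma_{j+1}\big(\hat f_A,\widehat\Gamma_j(\hat f_B,\hat f_C)\big)-\widehat\Gamma_{j+1}\big(\hat f_B,\widehat\Gamma_j(\hat f_A,\hat f_C)\big).$$
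2. Repeat $\lceil\log_2(4n/\delta)\rceil$ times:
$$P_{i+1}=\mathcal P\Big(P_i+\sum_L\big(\hat f_L(t)-\langle L,P_i\rangle\big)G_L\Big).$$
3. Output the last iterate as $\hat P(t)$.

---

Step 2 is the projection iteration of [16], with the matrices $G_L$ in place of the adjoint operator.

**Theorem 1:** Let the operator be $D$-generating, and let $\beta\ge0$ and $0<\delta<1$. There is a choice of $\theta$ with

$$N\le\big(n(1+\beta)/\delta\big)^{c_016^D}$$

for which the following holds. For every $r$, every jittered signal of speed $\beta$ read at resolution $N$, and every sampling time $t\ge1$,

$$\mathbb P\big(\|\hat P(t)-P(t)\|_F\le\delta\big)\ge1-\delta.$$

BSP uses $O(n^{12}N^2)$ arithmetic operations and $O(\log(n/\delta))$ projections.

**Remark** BSP reads only the last $2\theta^2$ units of time. It needs no initial estimate, and its errors do not accumulate.

### B. Gaussian Operators

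A Gaussian operator has independent entries $A_a=(Z_a+Z_a^T)/\sqrt{2n}$, where $Z_a$ is a matrix of independent standard normal variables. Up to scaling, this is the ensemble used for subspace tracking in [16].

**Theorem 2:** Fix $0<\gamma\le1$. For $n\ge n_0(\gamma)$, a Gaussian operator with $m=\lceil n^\gamma\rceil$ is $\lceil9/\gamma\rceil$-generating with probability at least $1-1/n$. The circuit and the matrices $G_L$ are computable in polynomial time.

Thus $n^\gamma$ fixed Gaussian measurements track jittered subspaces of every rank, at a resolution and running time polynomial in $n$, $\beta$ and $1/\delta$. For $r=n/2$ the manifold has dimension $n^2/4$.

### C. Explicit Operators

**Theorem 3:** For $13\le m\le n$ there is an explicit operator, made of at most $m$ matrices with entries in $\{0,1\}$, for which Theorem 1 holds with

$$N\le\big(n(1+\beta)/\delta\big)^{c_0(\log n/\log m)^3}.$$

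For $m=n^\gamma$ the exponent is $O(\gamma^{-3})$. For $m=13$ the cost is quasi-polynomial.

### D. A Lower Bound for All Operators

The converse holds without drift, with random errors, and with unlimited computation. It holds even if the estimator is told the exact state a short time earlier.

**Theorem 4:** For every integer $c\ge1$ there is $\gamma>0$ with the following property. Let $m,r\le n^\gamma$ and $N\le n^c$, and let $A_1,\dots,A_m\in\mathcal S$ be arbitrary with $\|A_a\|\le n$. Let $P$ be Brownian motion on $\mathcal G(n,r)$ with uniform initial law, and let the errors be independent and uniform on $[-1/N,1/N]$. Let $t\ge1$, and let $\hat P\in\mathcal G(n,r)$ be any function of $P(t-2/n)$ and the measurements up to time $t$. Then

$$\mathbb P\big(\|\hat P-P(t)\|_F^2\ge r/2\big)\ge1-o(1)$$

as $n\to\infty$, uniformly over all these choices.

The squared diameter of $\mathcal G(n,r)$ is at most $2r$, so this error is a constant fraction of the largest possible. For $r=n^{o(1)}$, Theorems 1, 2 and 4 give a dichotomy: *tracking at polynomial resolution is possible if and only if $m=n^{\Omega(1)}$, and it can then be done in polynomial time.*

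**Remark** The exponents are large, and we do not claim that BSP is practical. Their optimal dependence on $\gamma$ remains open, as does the converse for large $r$. The upper bounds assume isotropic jitter of known strength.

## IV. Stylized Applications

### A. Rotating Subspaces with Weak Jitter

Suppose a subspace rotates according to $\dot P=[\Omega(t),P]$, where $\Omega(t)$ is an unknown skew-symmetric matrix with $\|\Omega(t)\|_F\le1$. Add Brownian jitter of variance $\sigma^2$ per unit time in each tangent direction. Rescaling time by $\sigma^2$ gives (1) with $\beta=2/\sigma^2$. Hence jitter of any inverse polynomial strength lowers the number of fixed measurements needed from at least $r(n-r)$ to $n^\gamma$.

### B. The Orthogonal Group

For $A\in\mathbb R^{n\times n}$ put $\bar A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. The map $U\mapsto P=\frac12(I+\bar U)$ embeds the orthogonal group in $\mathcal G(2n,n)$, isometrically up to scale, and $\langle\bar A,P\rangle=\operatorname{tr}(A^TU)$.

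The vector $\Pi_P(\bar A)=\frac12\overline{(A-UA^TU)}$ is tangent to the embedded group. So $\Gamma(f_{\bar A},\cdot)$ is the same on the group as on the Grassmannian. Matrices of the form $\bar A$ are also closed under $[[\cdot,\cdot],\cdot]$. Identity (3) and the proof of Lemma 2 therefore apply to Brownian motion on the group with bounded drift.

Section V-C gives a circuit that produces every entry of $U$. Taking the polar factor of the estimated entries then tracks a jittered rotation with the measurement count and resolution of Theorem 3.

## V. Proofs

### A. The Tracking Guarantee

**Lemma 1:** Identity (3) holds for all $A,B,C\in\mathcal S$.

*Proof:* The gradient of $f_A$ is $V_A=AP+PA-2PAP$, so $\Gamma(f_A,\cdot)$ is differentiation along $V_A$. The derivative of $V_B$ in the direction $X$ is $BX+XB-2XBP-2PBX$. For $X=V_A$ this equals

$$\begin{aligned}&BAP+PAB+(APB+BPA)-2(APBP+BPAP)\\&\quad-2(PAPB+PBPA)-2P(AB+BA)P+4(PAPBP+PBPAP).\end{aligned}$$

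All terms after the first two are symmetric in $A$ and $B$. The left side of (3) is therefore $\langle C,[P,[A,B]]\rangle=\langle[[A,B],C],P\rangle$. ∎

**Lemma 2:** In the setting of Theorem 1, with probability at least $1-c_0n^{62}(1+\beta)^{10}\theta$, we have $|\hat f_L(t)-\langle L,P(t)\rangle|\le\theta^3$ for all $L\in\mathcal L$.

*Proof:* Every function estimated in Step 1 is a sum of a bounded number of traces of products of at most three circuit entries and at most three copies of $P$. By Itô's formula, its value along the signal has drift and volatility at most $\Lambda_0=c_0n^5(1+\beta)$.

Let $\mathbb T_j$ be the set of times $t-i\theta_j^4$, with $i$ an integer, that lie in $[t-\sum_{l\ge j}\theta_l^2,\,t]$. Then $\mathbb T_{j+1}\subseteq\mathbb T_j$ and $|\mathbb T_j|\le\theta_j^{-4}$. Evaluating $\widehat\Gamma_j$ on $\mathbb T_{j+1}$ uses only times in $\mathbb T_j$. Call an estimate *$j$-accurate* if its error on $\mathbb T_j$ is at most $\theta_j^3$. The data are $0$-accurate, and a $j$-accurate estimate is $(j+1)$-accurate.

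Consider one use of $\widehat\Gamma_j$, and let $u,w$ be the exact processes that its inputs estimate. For $s\in\mathbb T_{j+1}$ put

$$\Xi=\theta_j^{-1}\big|\widehat\Gamma_j(u,w)(s)-\Gamma(u,w)(P(s))\big|+\sum_i\big(|\Delta_iu|+|\Delta_iw|\big).$$

We claim that $\|\Xi\|_{L^5}\le c_0\Lambda_0^2$. Each increment has $L^5$ norm $O(\Lambda_0\theta_j^2)$, which bounds the sum. Each product $\Delta_iu\,\Delta_iw$ is the sum of three terms:

- the integral of $\Gamma(u,w)$ over the corresponding interval;
- a martingale difference of $L^5$ norm $O(\Lambda_0^2\theta_j^4)$;
- a drift contribution of $L^5$ norm $O(\Lambda_0^2\theta_j^6)$.

By Burkholder's inequality, $\widehat\Gamma_j(u,w)(s)$ is within $O(\Lambda_0^2\theta_j)$ in $L^5$ of the average of $\Gamma(u,w)$ over $[s-\theta_j^2,s]$. That average is within $O(\Lambda_0\theta_j)$ of the value at $s$. This proves the claim.

If $\hat u,\hat w$ are $j$-accurate, then pathwise

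$$|\widehat\Gamma_j(\hat u,\hat w)-\widehat\Gamma_j(u,w)|\le2\theta_j\sum_i\big(|\Delta_iu|+|\Delta_iw|\big)+4\theta_j^2.$$

The total error is thus at most $\theta_j(2\Xi+4)$. Since $\theta_j=\theta_{j+1}^4$, Markov's inequality shows that this is at most $\theta_{j+1}^3/2$, except with probability $c_0\Lambda_0^{10}\theta_{j+1}^5$.

Take a union bound over $\mathbb T_{j+1}$ and over the at most $4n^{12}$ uses of $\widehat\Gamma$. Outside the exceptional event, Lemma 1 and induction show that $\hat f_L$ is $2\,\mathrm{depth}(L)$-accurate. ∎

*Proof of Theorem 1:* Take $1/\theta=\lceil c_0n^{62}(1+\beta)^{10}/\delta\rceil$, which gives the stated bound on $N$. Work on the event of Lemma 2 and write $P=P(t)$. We have $\|\mathcal P(Z)-P\|_F\le2\|Z-P\|_F$ for every $Z$. Since $P-P_i$ is traceless, (2) gives

$$\|P_{i+1}-P\|_F\le\tfrac12\|P_i-P\|_F+2n^3\theta^3.$$

The final error is at most $\delta/4+4n^3\theta^3\le\delta$. Each use of $\widehat\Gamma$ costs $O(N^2)$ operations. ∎

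### B. Gaussian Operators

*Proof of Theorem 2:* Put $q=\lceil9/\gamma\rceil$, $\lambda=n^{-\gamma/3}$ and $M=\lfloor m/3\rfloor$. Implied constants may depend on $\gamma$.

Rename $3M$ of the measurement matrices $A_i,B_i,C_i$, for $i\le M$. They all have norm at most $3$, except with exponentially small probability. We apply Fact 1 after truncating at this norm, which changes expectations by exponentially small amounts. Each application below fails with probability $o(1/n)$.

Let $K_i=[A_i,B_i]/\sqrt\kappa$, where $\kappa=2(n+2)/n$. A direct computation gives $\mathbb E\|[A_i,B_i]\|_F^2=\kappa(n-1)$. By orthogonal invariance and skew-symmetry, $K=K_i$ satisfies

$$\mathbb E K_{ab}K_{cd}=(\delta_{ac}\delta_{bd}-\delta_{ad}\delta_{bc})/n. \tag{4}$$

For $w\in\{1,\dots,M\}^q$ and $l\le M$ define

$$L_{w,l}=[K_{w_1},[K_{w_2},\dots,[K_{w_q},C_l]\dots]],$$

$$\mathcal R(H)=\frac{n+1}2\operatorname*{avg}_{w,l}\ \langle L_{w,l},H\rangle\,K_{w_1}\cdots K_{w_q}C_l.$$

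The matrices $\kappa^{q/2}L_{w,l}$ belong to a circuit of depth $q$ with $O(n^{11})$ entries of norm $O(1)$. Their coefficient matrices in $\mathcal R$ have total Frobenius norm $O(n^{3/2})$. We take $G_L=0$ for the other entries. It remains to prove that $\|\mathcal R(H)-H\|_F=O(\lambda)\|H\|_F$ for traceless $H\in\mathcal S$.

*Step 1: a transfer operator.* Define $T$ on $\mathcal S\otimes\mathbb R^n$, and $V:\mathbb R^n\to\mathcal S\otimes\mathbb R^n$, by

$$T(X\otimes z)=\operatorname*{avg}_i\,[K_i,X]\otimes K_iz,\qquad Vz=\operatorname*{avg}_l\,C_l\otimes C_lz.$$

The operator $T$ is symmetric, being an average of tensor products of two skew operators. Let $H^*$ be the contraction $X\otimes z\mapsto\langle H,X\rangle z$. Then

$$\mathcal R(H)=\tfrac{n+1}2H^*T^qV.$$

Define $\iota:\mathbb R^n\to\mathcal S\otimes\mathbb R^n$ by $\iota^T(X\otimes z)=Xz$. Then $H^*\iota=H$ and $\iota^T\iota=\frac{n+1}2I$. By (4),

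$$H^*(\mathbb ET)(X\otimes z)=\tfrac2n(HX-XH)z.$$

The first term comes from $\frac2n\iota\iota^T$. The second comes from $\frac2n$ times a permutation of tensor factors followed by symmetrization, an operator of norm at most $2/n$. So $\mathbb ET=Q+O(1/n)$, where $Q$ is the projector onto the range of $\iota$. Fact 1 gives

$$\|T-Q\|\le\lambda. \tag{5}$$

*Step 2: two contractions.* Put $S_p(H)=H^*T^p\iota$. Then $S_0(H)=H$ and

$$S_{p+1}(H)=-\operatorname*{avg}_iK_i\,S_p([K_i,H]). \tag{6}$$

In particular $S_1(H)=\operatorname{avg}_i(-K_i^2H+K_iHK_i)$. By (4), its expectation is $H$ for traceless $H$. By Fact 1, $S_1$ is within $\lambda$ of the identity on traceless symmetric matrices, in the norm induced by $\|\cdot\|_F$. Since $[K_i,H]$ is symmetric and traceless, induction on (6) yields

$$\|S_q(H)-H\|_F=O(\lambda)\|H\|_F\quad\text{for traceless }H. \tag{7}$$

Next, $\iota^TT^{2q}V=\operatorname{avg}_lS_{2q}(C_l)^TC_l$. Given the $K_i$, the terms are independent, and they have norm $O(1)$ by (6). Since $\mathbb EV=\frac2n\iota$, their conditional mean is $\frac2n\iota^TT^{2q}\iota$, which is $I+O(\lambda)$ by (5). Fact 1 gives

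$$\|\iota^TT^{2q}V-I\|=O(\lambda). \tag{8}$$

*Step 3: factorization.* By (5), $T$ has $n$ eigenvalues within $\lambda$ of $1$, and the others are within $\lambda$ of $0$. Let $Q_1$ be the spectral projector of the first group, and let $T_1=TQ_1$. Then $\|T^p-T_1^p\|\le\lambda^p$ for $p\ge1$.

The matrix $F=\frac2{n+1}\iota^TT_1^{2q}\iota$ equals $I+O(\lambda)$. Hence $T_1^q\iota$ has rank $n$, its range is that of $Q_1$, and

$$Q_1=\tfrac2{n+1}T_1^q\iota F^{-1}\iota^TT_1^q.$$

Multiplying on the right by $T_1^q$ and replacing $T_1$ by $T$ gives

$$T^q=\tfrac2{n+1}T^q\iota F^{-1}\iota^TT^{2q}+O(\lambda^q).$$

Since $\|V\|=O(\sqrt n)$, it follows that

$$\big\|\mathcal R(H)-S_q(H)F^{-1}\iota^TT^{2q}V\big\|_F=O(n^2\lambda^q)\|H\|_F.$$

Now $\lambda^q\le n^{-3}$, so (7) and (8) complete the proof. ∎

### C. Explicit Operators

Write $\{R\}=R+R^T$. Partition the coordinates into classes. Say that a matrix *maps* one class to another if its nonzero columns lie in the first and its nonzero rows in the second. Suppose $R_1,R_2,R_3$ map successively through four distinct classes. Then $[\{R_1\},\{R_2\}]=(R_2R_1)^T-R_2R_1$, and so

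$$[[\{R_1\},\{R_2\}],\{R_3\}]=\{R_3R_2R_1\}. \tag{9}$$

*Proof of Theorem 3:* Let $b=\lfloor(m-5)/4\rfloor\ge2$ and $j=\lceil\log_3\log_bn\rceil$. Set aside one basis vector $e_*$. Divide the others into four classes, indexed by $s\in\mathbb Z_4$, whose sizes differ by at most one. Label the vectors of class $s$ as $e_{s,0},e_{s,1},\dots$.

For $0\le a<b$, let $R_{s,a}$ send $e_{s,i}$ to $e_{s+1,bi+a}$ whenever the latter exists, and send all other basis vectors to zero. The operator consists of the $4b+5$ matrices

$$\{R_{s,a}\},\qquad\{e_{s,0}e_*^T\},\qquad E=e_*e_*^T.$$

Powers of $3$ are odd, so the classes $s,\ s+3^l,\ s+2\cdot3^l,\ s+3^{l+1}$ are distinct. By (9), if $R$ is a product of $3^j$ successive matrices $R_{s,a}$, then $\{R\}$ is obtained at depth $j$.

Write a label $i$ in base $b$ with exactly $3^j$ digits, allowing leading zeros. Every proper prefix is at most $\lfloor i/b\rfloor$, so it is a valid label in every class. Thus every basis vector $u\ne e_*$ equals $\{R\}e_{s,0}$ for such a product $R$ and a suitable $s$. For basis vectors $u,u'\neq e_*$, direct multiplication gives

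$$[[\{R\},\{e_{s,0}e_*^T\}],E]=\{ue_*^T\},$$

$$[[\{ue_*^T\},E],\{u'e_*^T\}]=\{uu'^T\}-2\langle u,u'\rangle E.$$

Together with $E$, these matrices form a basis of $\mathcal S$. Let the $G_L$ be the dual basis. Then the left side of (2) vanishes, and $\sum_L\|G_L\|_F\le n^3$. The circuit has $O(n^2)$ entries of norm at most $2$, and depth $D=j+2$. Finally, $16^D=O\big((\log n/\log m)^{\log_316}\big)$ and $\log_316<3$. ∎

For the orthogonal group in Section IV-B, use the following variant. Set aside a row index $p$ and a column index $q$ of $U$, each as its own class. Put the other row indices in classes $0,2$ and the other column indices in classes $1,3$. Measure the $\{R_{s,a}\}$, the entry $(p,q)$, and the four entries joining $(s,0)$ to $q$ for even $s$ and to $p$ for odd $s$.

Applying (9) along $p\to q\to(s,0)\to i$ gives row $p$ of $U$, and column $q$ is obtained symmetrically. Applying it along $i'\to q\to p\to i$ gives the remaining entries. The depth is again $j+2$.

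### D. The Lower Bound

We simulate the data from a short message and from randomness that is independent of almost all the noise driving the signal. The first ingredient replaces arbitrary quadratic forms by well-conditioned ones.

**Lemma 3:** Let $E\subseteq\mathbb R^p$ be a subspace, let $Q_1,\dots,Q_d$ be symmetric with $\|Q_i\|_F\le b$, and let $\rho>1$ and $\zeta>0$. There are a subspace $E'\supseteq E$ with

$$\dim E'\le\dim E+\rho d\log(1+db^2/\zeta^2)$$

and at most $d$ symmetric matrices $Q_l'$ with the following properties, where $\Pi'$ is the projector onto $E'^\perp$.

(a) Every combination $Q'$ of the $Q'_l$ with a unit coefficient vector satisfies $\|\Pi'Q'\|_F=1$, $\|Q'\|_F\le\sqrt2$ and $\|Q'\|\le3/\sqrt\rho$.

(b) Each $Q_i$ is the sum of its compression to $E'$, a combination of the $Q_l'$ with coefficient vector of length at most $b$, and a matrix of Frobenius norm at most $\sqrt2\zeta$.

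*Proof:* Write $Q_z=\sum z_iQ_i$. Start with $E'=E$, and consider the quadratic form

$$F(z)=\|\Pi'Q_z\|_F^2+\zeta^2|z|^2.$$

If $\|\Pi'Q_z\|^2>F(z)/\rho$ for some $z$, add the top left singular vector of $\Pi'Q_z$ to $E'$. The form $F$ does not increase, and its value at $z$ is multiplied by at most $1-1/\rho$. So its determinant is multiplied by at most $1-1/\rho$. The determinant lies between $\zeta^{2d}$ and $(db^2+\zeta^2)^d$, which bounds the number of steps.

When the process stops, let $Z$ be the span of the eigenvectors of the form $\|\Pi'Q_z\|_F^2$ with eigenvalue at least $\zeta^2$. On $Z$ we have $\|\Pi'Q_z\|^2\le(2/\rho)\|\Pi'Q_z\|_F^2$. Put

$$Q_z^\circ=\Pi'Q_z+(I-\Pi')Q_z\Pi',$$

which is $Q_z$ minus its compression to $E'$. Then $\|Q_z^\circ\|\le2\|\Pi'Q_z\|$ and $\|Q_z^\circ\|_F\le\sqrt2\|\Pi'Q_z\|_F$. Take $Q_l'=Q^\circ_{z_l}$, where the $z_l$ form a basis of $Z$ for which the $\Pi'Q_{z_l}$ are orthonormal. This gives (a). Splitting each coordinate vector along $Z$ and $Z^\perp$ gives (b). ∎

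*Proof of Theorem 4:* Put $J=16c+16$, $\zeta=e^{-\log^2n}$, and $\delta_j=n^{-(J+1-j)/8}$ for $0\le j\le J+1$. A quantity is *negligible* if it is smaller than every fixed power of $n$ for large $n$. We write $\Lambda$ for any bound of the form $n^{c_1\gamma}$, where $c_1$ depends only on $J$. We choose $\gamma$ so small that each of the finitely many such bounds below is at most $n^{1/100}$.

*Step 1: lifting to frames.* Let $\Sigma=\{x\in\mathbb R^{n\times r}:x^Tx=nI\}$, viewed as a subset of $\mathbb R^{nr}$. Let $S_a$ run through an orthonormal basis of the symmetric $r\times r$ matrices, and let $B_a$ be the symmetric operator $x\mapsto xS_a/\sqrt n$. Then $\|B_a\|_F=1$, and the vectors $B_ax$ form an orthonormal basis of the normal space at $x$. Brownian motion on $\Sigma$ satisfies

$$dx=\Pi(x)\,dW-\vartheta x\,ds,\qquad\Pi(x)=I-\sum_a(B_ax)(B_ax)^T, \tag{10}$$

where $W$ is now a standard Brownian motion in $\mathbb R^{nr}$ and $\vartheta=\frac12-\frac{r+1}{4n}$.

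By Itô's formula, the projector onto the column space of $x$ is Brownian motion on $\mathcal G(n,r)$, run at speed $2/n$. We may thus represent $P$ on $[t-2/n,t]$ by a stationary solution of (10) on $[0,1]$. Each measurement is a quadratic form in $x\in\mathbb R^{nr}$ of Frobenius norm at most $n$.

*Step 2: a hierarchy of features.* Let $\phi_{-1}(x)$ list the measurement forms divided by $n$, and the forms $x^TB_ax$. Apply Lemma 3 to these forms and $E=\{0\}$, obtaining a subspace $E_0$ and a family $\mathcal Q_0$. Given $(E_j,\mathcal Q_j)$, obtain $(E_{j+1},\mathcal Q_{j+1})$ by applying the lemma to the subspace $E_j+\sum_{Q\in\mathcal Q_j}QE_j$ and the forms

$$Q,\qquad QQ'+Q'Q,\qquad\textstyle\sum_aB_aQB_a\qquad(Q,Q'\in\mathcal Q_j). \tag{11}$$

Up to level $J$, the number of forms has a bound $\bar d\le\Lambda$ that does not depend on $\rho$. Take $\rho=\bar d^2n^\gamma$. Then $\dim E_J\le\Lambda$.

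For $0\le j\le J$, let $\phi_j(x)$ list the coordinates of $x$ along an orthonormal basis of $E_j$, and the values $x^TQx$ for $Q\in\mathcal Q_j$. Let $D_j(x)$ be the Jacobian of $\phi_j$. Call $x\in\Sigma$ *good* if its projection onto $E_J$ has length at most $\sqrt{\dim E_J}+n^\gamma$, and the singular values of $D_0(x),\dots,D_J(x)$ all lie in $[1/4,5]$.

We claim that a stationary solution of (10) is good throughout $[0,1]$, except with negligible probability. A uniform $x\in\Sigma$ has identity covariance. By Fact 2, for each fixed matrix $M$ we have $|Mx|=\|M\|_F+O(\|M\|\log n)$, except with negligible probability. Polarization and Lemma 3(a) then give

$$|\Pi'Qx|\ge0.9,\qquad|Qx|\le1.5$$

simultaneously for all unit combinations $Q$ of $\mathcal Q_j$, where $\Pi'$ projects onto $E_j^\perp$. The rows of $D_j$ are a basis of $E_j$ and the vectors $2Qx$, so its singular values lie in $[1/3,4]$. The bound on the projection onto $E_J$ also holds with room to spare. A union bound over a time grid of mesh $n^{-10}$, with the Gaussian tail bound for increments of (10), proves the claim.

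By Lemma 3(b), each form supplied to the lemma at level $j+1$ is a polynomial in $\phi_{j+1}$ of degree at most two, plus a form of negligible norm. Its coefficients are at most $\Lambda$, and its quadratic part involves only the coordinates in $E_{j+1}$.

Let $x,\tilde x$ be good and put $\varepsilon_j=|\phi_j(x)-\phi_j(\tilde x)|$. Up to negligible additive errors, for $-1\le j<J$ we obtain $\varepsilon_j\le\Lambda\varepsilon_{j+1}$ and

$$D_j=M_jD_{j+1},\qquad\|M_j(x)\|\le\Lambda,\qquad\|M_j(x)-M_j(\tilde x)\|\le\Lambda\varepsilon_{j+1}. \tag{12}$$

Let $G_j=D_jD_j^T$, and let $b_j$ be the drift of $\phi_j$ under (10). The drift of $x^TQx$ is $\operatorname{tr}Q-2\vartheta x^TQx-x^T\sum_aB_aQB_ax$. So the choice (11) also gives, for $0\le j<J$ and up to negligible errors,

$$\|G_j(x)-G_j(\tilde x)\|+|b_j(x)-b_j(\tilde x)|\le\Lambda\varepsilon_{j+1}. \tag{13}$$

*Step 3: one rotation aligns all levels.* Suppose $x,\tilde x$ are good and $\varepsilon_j\le\delta_j$ for $0\le j\le J$. We claim that there is an orthogonal $R$ with

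$$\|D_j(\tilde x)\Pi(\tilde x)R-D_j(x)\Pi(x)\|\le\Lambda\delta_{j+1}\qquad(0\le j\le J). \tag{14}$$

The case $j=J$ is trivial, since $\delta_{J+1}=1$. For the others we use an elementary fact. If $O,O'$ have orthonormal rows and $s=\|O-O'\|$ is small, then $OU=O'$ for an orthogonal $U$ with $\|U-I\|\le c_0s$. One may take for $U$ the polar factor of $O^TO'+(I-O^TO)(I-O'^TO')$.

Put $O_j=G_j^{-1/2}D_j$, which has orthonormal rows. Choose an orthogonal $R_{J-1}$ with $O_{J-1}(\tilde x)R_{J-1}=O_{J-1}(x)$. Suppose that $O_j(\tilde x)R_j=O_j(x)$. Then (13) gives

$$\|D_j(\tilde x)R_j-D_j(x)\|\le\Lambda\delta_{j+1}.$$

By (12) the same bound holds with $D_{j-1}$ in place of $D_j$. For $j\ge1$, by (13) it also holds with $O_{j-1}$. The elementary fact gives $R_{j-1}$ with $O_{j-1}(\tilde x)R_{j-1}=O_{j-1}(x)$ and $\|R_{j-1}-R_j\|\le\Lambda\delta_{j+1}$.

Take $R=R_0$. Then $\|R-R_j\|\le\Lambda\delta_{j+1}$, so $\|D_j(\tilde x)R-D_j(x)\|\le\Lambda\delta_{j+1}$ for $0\le j<J$. For $D_{-1}$ the bound is $\Lambda\delta_1$. The rows of $D_{-1}$ include the vectors $2B_ax$, so $\|R^T\Pi(\tilde x)R-\Pi(x)\|\le\Lambda\delta_1$. This proves (14).

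*Step 4: a second signal with almost the same data.* Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal blocks. At the start of each block, record $\phi_0(x),\dots,\phi_J(x)$ rounded to precision $\zeta$. The complete record $\mu$ takes at most $\exp(\Lambda\sqrt n)$ values.

At the start of each block, use an independent seed to draw $\tilde x$ from the uniform law on $\Sigma$ conditioned on having these rounded features. During the block, let $\tilde x$ solve (10) driven by $\widetilde W$, where

$$d\widetilde W=R\big(\Theta\,dW+(I-\Theta)\,dW_0\big),\qquad dW'=(I-\Theta)\,dW+\Theta\,dW_0.$$

Here $W_0$ is an independent Brownian motion. The matrix $\Theta$ is the projector onto the span of the rows of all $D_j(x)\Pi(x)$, and it has rank at most $\Lambda$. The matrix $R$ is chosen measurably as in (14), with $R=I$ when the hypotheses of Step 3 fail. We hold $R$ and $\Theta$ constant on cells of length at most $\zeta$ within each block, evaluating them at the left endpoint. The processes are then well defined cell by cell.

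The pair $(\widetilde W,W')$ is an adapted orthogonal transform of $(W,W_0)$. By Lévy's characterization, $\widetilde W$ and $W'$ are independent Brownian motions, independent of $x(0)$, the seeds and the earlier data. On each block $\tilde x$ is a stationary solution of (10). So, except with negligible probability, both $x$ and $\tilde x$ stay good and move by at most $\zeta^{1/3}$ within each cell.

At the start of a block every $\varepsilon_j$ is negligible. Stop when some $\varepsilon_j$ reaches $\delta_j$, or when one of the preceding conditions fails. Until then, (13), (14) and the definition of $\Theta$ show that $\phi_j(x)-\phi_j(\tilde x)$ has drift and volatility at most $\Lambda\delta_{j+1}$. For $j=J$ the drift bound follows directly from the formula preceding (13).

By the exponential martingale inequality, up to the stopping time

$$\varepsilon_j\le\Lambda n^{-1/4}\delta_{j+1}<\delta_j/2,$$

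except with negligible probability. Hence, with probability $1-o(1)$, we never stop and $\varepsilon_0\le\delta_0$ throughout $[0,1]$.

On this event the noiseless measurements of $x$ and $\tilde x$ differ by at most $\Lambda n\delta_0$. A shift by $s$ changes the law of one noisy reading by at most $Ns/2$ in total variation. There are at most $m(N+1)$ readings in the window. Given both paths, the two data laws therefore differ by at most $\Lambda n^{2c+1}\delta_0=o(1)$. We may thus assume that the estimator receives the data of $\tilde x$ during the window.

*Step 5: the signal cannot be predicted.* Now $\hat P$ is a function of $\mu$ and of the collection $\mathcal I$ made up of $x(0)$, the earlier data, the seeds, $\widetilde W$ and the measurement errors. This collection is independent of $W'$. Solving (10) gives

$$x(1)=e^{-\vartheta}x(0)+Z+Z',\qquad Z=\int_0^1e^{-\vartheta(1-s)}\,dW'.$$

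Here $\mathbb E\|Z'\|_F^2\le\Lambda$, because $I-\Pi(x)$ and $\Theta$ have rank at most $\Lambda$. The entries of $Z$ are independent centered Gaussians of variance at least $1-1/e>0.63$.

Fix a possible value $\mu_0$ of the record. Then $\hat P(\mathcal I,\mu_0)$ is independent of $Z$. Given $\mathcal I$, the matrix

$$\big(I-\hat P(\mathcal I,\mu_0)\big)\big(e^{-\vartheta}x(0)+Z\big)$$

is an isotropic Gaussian vector, with some mean, in dimension $(n-r)r$. By Anderson's inequality and the chi-square lower tail, its squared norm is at least $nr/2$, except with probability $e^{-c_0n}$. A union bound over the $\exp(\Lambda\sqrt n)$ values of $\mu_0$ shows that the same holds for the actual record, with probability $1-o(1)$. Therefore

$$\|\hat P-P(t)\|_F^2=\tfrac2n\,\|(I-\hat P)\,x(1)\|_F^2\ge(1-o(1))\,r$$

with probability $1-o(1)$. ∎
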